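# RAW SAMPLES MATCH STABLE IN-NETWORK PROCESSING OF SMOOTH SIGNALS, UP TO CONSTANTS, ON EVERY LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a multi-hop sensor network of arbitrary topology whose fusion center must estimate all $N$ readings. The nodes can combine and encode their data along the way, or merely relay a random subset of raw readings. We show that for smooth signals the first option has a bounded advantage. Take any interactive, randomized protocol whose packets are linear combinations or arbitrarily computed bits. Suppose it attains squared error $D$ on an ellipsoid of signals that contains all perturbations of energy $D/\kappa$, where $\kappa\ge1$. Then non-adaptive sampling with a linear decoder attains mean squared error $O(D)$ with $O(\kappa)$ times as many packets on average, on every link simultaneously. The constants are absolute, and no coherence condition is needed. For a linear protocol with noise gain $\kappa$ and any $t>1$, sampling with $t\kappa$ times the traffic has at most $t/(t-1)$ times the mean squared error on every signal. The linear dependence on $\kappa$ is optimal.

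***Index Terms*—** Data gathering, graph Fourier transform, in-network processing, random sampling, wireless sensor networks.

## 1. INTRODUCTION

Communication is a main expense in a *wireless sensor network* (WSN), and many methods reduce it by processing correlated readings inside the network. Examples include random projections [2, 3], distributed Karhunen–Loève transforms [4], and transform coding along routing trees [5].

Zhu and Rabbat [1] proposed something simpler for signals that are smooth on a graph. A few random nodes report their raw readings, and the fusion center interpolates in the *Graph Fourier Transform* (GFT) basis. Their error bound needs a coherence condition. Their energy comparison is made against one compressed sensing architecture, under the assumption that the two methods have similar errors. The question behind their proposal is whether anything is lost by giving up in-network processing. Related comparisons have been made numerically for particular schemes [6, 7]. For lossless recovery of memoryless sources at one sink, routing is optimal after distributed source coding [8].

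Much is now known about the *number* of samples. With non-uniform probabilities, $O(\gamma\log\gamma)$ nodes suffice for the first $\gamma$ GFT coefficients [9]. In fact $O(\gamma)$ samples suffice for any $\gamma$-dimensional space [10, 11], and $t\gamma$ samples give $1+1/t+o(1/t)$ times the best squared error [12]. Deterministic counterparts are given in [13]. These results do not account for where a sample comes from. If distant sensors duplicate nearby ones, for instance, probabilities derived from the GFT basis treat both alike, while a good protocol may never contact the distant ones.

In this paper we compare sampling with a general protocol link by link. To our knowledge, no such comparison was known for lossy recovery on arbitrary networks.

We make two contributions. First, any linear reconstruction $x\mapsto Tx$ can be imitated by sampling each reading with probability at most a constant times the squared norm of its column of $T$. The samples can also be made to respect hard link capacities.

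Second, any protocol that stably recovers an ellipsoid of signals, even an adaptive and nonlinear one, yields an accurate matrix $T$ whose squared column norms can be routed within a constant multiple of the protocol's own traffic. The loss depends on the stability parameter $\kappa$, but not on the network or the number of readings.

Section 2 gives the model and the main theorems. Section 3 applies them to spatially and temporally correlated signals. Section 4 shows that the hypotheses are needed, and Section 5 concludes. The proofs of the theorems and propositions are in the Appendix.

## 2. SAMPLING VERSUS IN-NETWORK PROCESSING

### 2.1. Protocols and Signals

The network is a connected undirected graph $(V,E)$ with fusion center $0\in V$. The signal is $x\in\mathbb R^N$, and reading $x_i$ is held by a node $v(i)\ne0$. A node may hold any number of readings. We write $\|\cdot\|$ for the Euclidean or operator norm, $T_i$ for column $i$ of a matrix $T$, and $\partial S$ for the set of links leaving $S\subset V$.

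**Definition 1.** In a *protocol*, the nodes share a random seed $\omega$ that is independent of $x$. The *public information* consists of $\omega$ and all packets that the fusion center has received so far. Every node knows it at no cost. In each of a bounded number of steps, the public information selects a link, a direction, and one of two packet types.

- An *analog* packet is a linear combination of the sender's readings and the analog packets it has received. The public information determines the coefficients.
- A *digital* packet is one bit, which is an arbitrary function of what the sender knows. A digital step may be skipped, provided that this is decided by the public information and the earlier packets on that link.

The estimate $\hat x$ is an arbitrary function of the final public information. All rules are Borel. The *load* of a link is the number of packets crossing it in either direction, and its *mean load* is the average over $\omega$.

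This model allows multi-hop random projections, linear network coding, adaptive measurements, variable-length quantization and $\ell_1$ decoding. A broadcast is charged on each link where it is used. Over-the-air superposition is not modeled.

**Definition 2.** A protocol is *linear* if all packets are analog, all choices depend only on $\omega$, and the decoder is linear given $\omega$. Then $\hat x=T_\omega x$, and the *noise gain* is $\|\mathbb E\,T_\omega^\top T_\omega\|$. A *sampling scheme* is a linear protocol that draws a set $\Omega\subset\{1,\dots,N\}$ and relays each $x_i$, $i\in\Omega$, unchanged along a path to the fusion center.

Computing an orthogonal projection has noise gain 1. So does collecting at least $2\gamma+1$ Gaussian projections and fitting $\gamma$ GFT coefficients by least squares.

**Definition 3.** A *signal class* is a closed convex symmetric neighborhood $\mathcal K$ of the origin, with seminorm $\|x\|_{\mathcal K}=\inf\{a>0:x\in a\mathcal K\}$. It has *type constant* $\tau\ge1$ if
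$$\mathbb E\Big\|\sum_l\xi_lx_l\Big\|_{\mathcal K}^2\le\tau^2\sum_l\|x_l\|_{\mathcal K}^2$$
for all finite families $(x_l)$, where the $\xi_l$ are independent standard normal variables.

This is the usual Gaussian type 2 condition. Every ellipsoid $\{x:x^\top Hx\le1\}$ with $H\succeq0$ has $\tau=1$.

### 2.2. Main Results

For linear protocols, no signal model is needed.

**Theorem 2.1.** *Let a linear protocol have mean loads $c_e$ and noise gain $\kappa<\infty$, and let $t>1$. There is a sampling scheme with mean loads at most $t\kappa c_e$ such that*
$$\mathbb E\|x-\hat x\|^2\le\frac t{t-1}\,\mathbb E\|x-T_\omega x\|^2\qquad\text{for all }x\in\mathbb R^N.$$
*There is also one with the same error bound whose loads never exceed $\lceil3t\kappa c_e\rceil+2$.*

The next theorem covers all protocols.

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds for every network and every $\kappa\ge1$.*

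*(a) Let $D>0$. Let $\mathcal K$ have type constant $\tau$ and contain every $x$ with $\|x\|^2\le D/\kappa$. Suppose that, for each $x\in\mathcal K$ with $\|x\|^2\le CD$, a protocol has mean loads at most $c_e$ and satisfies $\|x-\hat x\|^2\le D$ with probability at least $2/3$. Then there is a sampling scheme with mean loads at most $C\kappa c_e$ and*
$$\mathbb E\|x-\hat x\|^2\le C\tau^2D\,\|x\|_{\mathcal K}^2\qquad\text{for all }x\in\mathbb R^N.$$

*(b) Let $0\preceq H\preceq\kappa I$ and $0<\varepsilon\le1$. Suppose that, for each $x\in\mathbb R^N$, a protocol has mean loads at most $c_e$ and mean squared error at most $x^\top Hx$. Then there is a sampling scheme with mean loads at most $C\kappa\varepsilon^{-4}c_e$ and mean squared error at most $(1+\varepsilon)x^\top Hx$ for all $x$.*

*In both cases there is also a sampling scheme with the same error bound whose loads never exceed the stated load bounds plus 3.*

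The parameter $\kappa$ measures stability: the protocol may amplify the energy of a perturbation by this factor. The proof gives $C=10^{15}$, which we have not optimized.

### 2.3. A Cut Condition

Both theorems pass through the following notion.

**Definition 4.** For $c\in\mathbb R_+^E$, an $N\times N$ matrix $T$ is *$c$-routable* if
$$\sum_{i:\,v(i)\in S}\|T_i\|^2\le\sum_{e\in\partial S}c_e\qquad\text{for all }S\subset V\setminus\{0\}.$$

By the max-flow min-cut theorem, this means that the amounts $\|T_i\|^2$ can flow from the nodes $v(i)$ to the fusion center within capacities $c_e$.

**Proposition 2.3.** *Let $T$ be $c$-routable and $t>1$. There is a sampling scheme with $\mathbb P(i\in\Omega)\le t\|T_i\|^2$, mean loads at most $tc_e$, and*
$$\mathbb E\|x-\hat x\|^2\le\frac t{t-1}\|x-Tx\|^2\qquad\text{for all }x.$$
*There is also one with the same error bound whose loads never exceed $\lceil3tc_e\rceil+2$ and vanish where $c_e=0$.*

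**Proposition 2.4.** *Under the hypotheses of Theorem 2.2(a), some $10^{14}\kappa c$-routable $T$ satisfies $\|x-Tx\|^2\le10^8\tau^2D\|x\|_{\mathcal K}^2$ for all $x$. Under those of Theorem 2.2(b), for each $0<\delta<1/3$, some $18\kappa\delta^{-3}c$-routable $T$ satisfies $\|x-Tx\|^2\le(1-3\delta)^{-2}x^\top Hx$ for all $x$.*

Theorem 2.2 follows by taking $t=2$ in part (a), and $\delta=\varepsilon/14$, $t=1/\delta$ in part (b).

The proof of Proposition 2.3 uses a known identity for determinantal sampling [14], the barrier method for stable polynomials [15], and clustering along a spanning tree as in [16]. Proposition 2.4 draws on Fisher information bounds for communication protocols [17] and on the use of Gaussian priors to prove linear estimators nearly optimal [18]. Its main new ingredient is a perturbation that tests all distances from the fusion center at once, which avoids a logarithmic loss.

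## 3. APPLICATION TO WIRELESS SENSOR NETWORKS

### 3.1. Spatially Correlated Signals

Let $L$ be the Laplacian of any graph on the readings, such as a nearest-neighbor graph. It need not be the communication graph. Let $u_0,\dots,u_{N-1}$ be its GFT basis, and let $x_\gamma$ be the projection of $x$ onto the first $\gamma$ vectors.

Suppose a protocol guarantees $\mathbb E\|x-\hat x\|^2\le\kappa\|x-x_\gamma\|^2$ for all $x$. By Theorem 2.2(b), sampling guarantees twice this error with $O(\kappa)$ times the mean loads, however coherent the basis is.

Next consider noisy smooth signals, $\mathcal K=\{y+\eta:y^\top Ly\le1,\ \|\eta\|^2\le D/\kappa\}$. Here $\|x\|_{\mathcal K}^2$ lies between one half and one times the quadratic form $\min_{y+\eta=x}(y^\top Ly+\kappa\|\eta\|^2/D)$. So Theorem 2.2(a) applies with $\tau^2=2$.

Finally, consider the linearly compressible signals of [1]. Fix $s,S_0>0$ and put
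$$\mathcal L=\{y+\eta:\ \|y-y_\gamma\|^2\le S_0\gamma^{-s}\text{ for }1\le\gamma\le N,\ \ \|\eta\|^2\le D/\kappa\}.$$

**Corollary 3.1.** *Let $\kappa\ge1$. Suppose that on $\mathcal L$ a protocol has mean loads at most $c_e$ and squared error at most $D$ with probability at least $2/3$. Then some sampling scheme has mean loads $O(\kappa c_e)$ and mean squared error $O(D\log2\kappa)$ on $\mathcal L$, with absolute constants.*

*Proof.* Put $h_i=\min(i^s/S_0,\kappa/D)$ and $\theta_i=\langle x,u_i\rangle$. If $\sum_ih_i\theta_i^2\le1$, then $x\in\mathcal L$: split the coordinates according to which term attains the minimum. Define the ellipsoid
$$\mathcal K=\Big\{x:\sum_{i:\,h_i>1/(2CD)}h_i\theta_i^2\le\tfrac12\Big\}.$$
Its members with $\|x\|^2\le CD$ lie in $\mathcal L$, so Theorem 2.2(a) applies to $\mathcal K$ with parameter $2\kappa$.

For $y$ as in the definition of $\mathcal L$, the indices with $a\le h_i<2a$ carry energy at most $1/a$, so they contribute at most 2 to the sum. There are $O(\log2\kappa)$ such ranges. For $\eta$, the sum is at most 1. Hence $\|x\|_{\mathcal K}^2=O(\log2\kappa)$ on $\mathcal L$. ∎

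### 3.2. Temporally Correlated Signals

Let $x$ collect all readings over a time window, so that each node holds its own time series, and let $L$ be a space-time Laplacian. Section 3.1 applies unchanged.

The competing protocol may now use temporal transforms, prediction and feedback. It may also relearn its graph from past estimates, as the online algorithm of [1] does. Over these classes and for bounded $\kappa$, a sampling schedule drawn in advance is within constant factors of all such protocols. Its decoder runs at the end of the window.

### 3.3. Power, Latency and Distortion

Since the comparison holds on each link, it holds for every nonnegative combination of the load bounds. This includes total energy, the energy of each node, and the number of packets entering the fusion center, which is the latency measure of [1]. We do not bound propagation delay.

For $\mathcal K=\{x:x^\top Hx\le1\}$, a semidefinite program determines the tradeoff between power and distortion up to the factors below. Let a packet cost $\ell_e$ on link $e$, and let $\Delta_v$ be the cost of a cheapest path from $v$ to $0$. Define
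$$\mathcal P(D)=\min\Big\{\sum_i\Delta_{v(i)}\|T_i\|^2:\ (I-T)^\top(I-T)\preceq DH\Big\}.$$
By Proposition 2.3, sampling attains distortion $2D$ with mean energy at most $2\mathcal P(D)$. Conversely, if $DH\preceq\kappa I$, Proposition 2.4 shows that every protocol as in Theorem 2.2(a) has
$$\sum_e\ell_ec_e\ge\mathcal P(CD)/(C\kappa).$$

Given $T$, a scheme with slightly worse constants can be found efficiently. For hard load bounds we prove existence only.

**Proposition 3.2.** *Let $T\neq0$, and let $H\succ0$ satisfy $(I-T)^\top(I-T)\preceq H$. A randomized algorithm outputs a set $\Omega$ and a linear decoder with $\mathbb P(i\in\Omega)\le8\|T_i\|^2$ and $\mathbb E\|x-\hat x\|^2\le24\,x^\top Hx$ for all $x$. Its expected number of exact matrix operations is polynomial in $N$, $\log\operatorname{cond}(H)$ and $\max_{T_i\neq0}|\log\|T_i\||$.*

The samples also need few bits. In Theorem 2.2(a), suppose $x\in\mathcal K$ and $\|x\|^2\le\rho D$, where $\rho\ge1$. Round a reading to zero if $x_i^2\le D/(2\kappa N)$, and otherwise to relative precision $(2\kappa\rho)^{-1/2}$. The perturbation has energy at most $D/\kappa$, so the distortion remains $O(\tau^2D)$. Each sample then takes $O(\log(2\kappa\rho)+\log\log4N)$ bits.

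## 4. EXAMPLES

### 4.1. Noise Amplification

Take the path $0,1,\dots,m+1$, where node $i\ge1$ holds $x_i$. For $\kappa\ge1$ put
$$u=m^{-1/2}(1,\dots,1,0)^\top,\qquad w=u+\sqrt{\kappa-1}\,(0,\dots,0,1)^\top,\qquad T=wu^\top.$$
Passing partial sums computes $Tx$ with noise gain $\kappa$. The load is 1 on the first $m$ links and 0 on the last. A sampling scheme with $M$ times these mean loads never sees $x_{m+1}$ and has $\mathbb E|\Omega|\le M$.

Let $x=\theta w+\eta$, where $\theta\sim N(0,a)$ and $\eta_1,\dots,\eta_m\sim N(0,1/m)$ are independent, and $\eta_{m+1}=0$. Then $\mathbb E\|x-Tx\|^2=1+(\kappa-2)/m$. Given $n$ of the first $m$ readings, $\theta$ has variance $1/(n+1/a)$, so the mean squared error is at least
$$\frac{\kappa-1}{n+1/a}+\frac{m-n}m\Big(1+\frac1{n+1/a}\Big)\ge1+\frac\kappa{n+1/a}-\frac{n+1}m.$$
Average over $\Omega$ using convexity, and let $a,m\to\infty$. It follows that no error ratio below $1+\kappa/M$ can be guaranteed. Theorem 2.1 guarantees $1+\kappa/(M-\kappa)$ for $M>\kappa$, so it is sharp to first order in $\kappa/M$.

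Since $T$ is a nontrivial projection, $\|I-T\|^2=\|T\|^2=\kappa$. The ellipsoid $\{x:\|x-Tx\|^2\le D\}$ therefore shows that Theorem 2.2 also needs a load factor of order $\kappa$.

### 4.2. Sparse Signals

Let one node hold all $N$ readings. Let $\mathcal K$ be the convex hull of the unit ball and the $\ell_1$ ball of radius $\tau$. It lies between the Euclidean balls of radii 1 and $\tau$, so it has type constant $\tau$. By Maurey's empirical method, the $\ell_1$ ball has a 1-net with $(2N+1)^{\lceil\tau^2\rceil}$ points. Thus $O(\tau^2\log N)$ bits give $D=\kappa=4$.

A sampling scheme with mean load $N/2$ misses some reading with probability at least $1/2$. On a spike of height $\tau$ at that reading, its mean squared error is at least $\tau^2/2$. So the factor $\tau^2$ in Theorem 2.2(a) is also necessary.

## 5. CONCLUSION

For stable recovery of an ellipsoid of signals, relaying random raw readings is optimal up to constant factors in distortion and in the load of every link. This supports the architecture proposed in [1] on arbitrary networks, provided that the sampling distribution and the decoder are adapted to both the signal class and the network. For general signal classes, a large gain from in-network processing requires either strong noise amplification or a large type constant, as occurs with sparsity.

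## APPENDIX

### A. Proof of Proposition 2.3

Put $p_i=\min(1,t\|T_i\|^2)$ and $H_T=(I-T)^\top(I-T)$.

*Step 1: reduction to Gaussian signals.* For the first claim, call a distribution $\mu$ of $\Omega$ *admissible* if $\mu(i\in\Omega)\le p_i$ for all $i$. Decompose a flow of the amounts $p_i$ into paths, and choose each reading's path at random accordingly. This gives mean loads at most $tc_e$. For the second claim, call $\mu$ admissible if every set in its support can be routed within the stated bounds. In both cases the admissible distributions form a compact convex set.

Let $\mathcal M$ consist of the symmetric matrices
$$M\succeq\sum_\Omega\mu(\Omega)(I-G_\Omega)^\top(I-G_\Omega),$$
where $\mu$ is admissible and $G_\Omega$ has zero columns outside $\Omega$. This set is convex, because averaging two decoders for the same $\Omega$ cannot increase the average error. It is also closed. Indeed, along a subsequence on which $\mu$ converges, the terms with $\mu(\Omega)\to0$ can be dropped, and the other decoders stay bounded.

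We must show $\frac t{t-1}H_T\in\mathcal M$. Otherwise some $\Sigma\succeq0$ strictly separates this matrix from $\mathcal M$, and a small perturbation makes $\Sigma\succ0$. Let $\Sigma_{|\Omega}$ be the conditional covariance of $x\sim N(0,\Sigma)$ given $(x_i)_{i\in\Omega}$. The conditional mean is a linear decoder, so it suffices to find, for each $\Sigma\succ0$, an admissible $\mu$ with
$$\mathbb E_\mu\operatorname{tr}\Sigma_{|\Omega}\le\tfrac t{t-1}\operatorname{tr}(\Sigma H_T).\tag{1}$$

*Step 2: virtual noisy readings.* Put $\Omega_0=\{i:p_i=1\}$, $J=\{i:0<p_i<1\}$ and $\Gamma=\Sigma_{|\Omega_0}$. Define
$$Z(y)=\det(I+\Gamma\operatorname{diag}y)=\sum_A\det(\Gamma_A)\prod_{i\in A}y_i,$$
where $\Gamma_A$ is a principal submatrix. For $A\subset J$ we have $\det\Gamma_A>0$. Writing $\partial^A=\prod_{i\in A}\partial_i$, the Schur complement formula gives
$$\partial_l\partial^AZ(0)=\det(\Gamma_A)\,(\Sigma_{|\Omega_0\cup A})_{ll}\qquad\text{for every }l.\tag{2}$$

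Let $d$ be positive on $J$ and zero elsewhere. Imagine observing $x_i$ exactly for $i\in\Omega_0$, and with independent $N(0,1/d_i)$ noise for $i\in J$. The posterior covariance is $R=(I+\Gamma\operatorname{diag}d)^{-1}\Gamma$, so $R_{ll}=\partial_l\log Z(d)$. The columns of $T$ vanish outside $\Omega_0\cup J$, so applying $T$ to these observations is one possible estimator. Hence
$$\operatorname{tr}R\le\operatorname{tr}(\Sigma H_T)+\sum_{i\in J}\|T_i\|^2/d_i.\tag{3}$$

Choose $d$ to minimize $\log Z(d)-\sum_{i\in J}p_i\log d_i$. A minimizer exists because every subset of $J$ has a positive coefficient in $Z$ and $0<p_i<1$. At the minimizer, $d_iR_{ii}=p_i$ on $J$. The last sum in (3) is then at most $\operatorname{tr}R/t$, and so
$$\operatorname{tr}R\le\tfrac t{t-1}\operatorname{tr}(\Sigma H_T).\tag{4}$$

*Step 3: mean loads.* Draw $A\subset J$ with probability $\det(\Gamma_A)\prod_{i\in A}d_i/Z(d)$, and put $\Omega=\Omega_0\cup A$. Differentiating $Z$ and using (2) gives, for any $d$ as above,
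$$\mathbb P(i\in A)=d_iR_{ii},\qquad\mathbb E\operatorname{tr}\Sigma_{|\Omega}=\sum_l\partial_l\log Z(d)=\operatorname{tr}R.\tag{5}$$
For our choice of $d$ this distribution is admissible, and (4) gives (1).

*Step 4: blocks for hard loads.* The links with $c_e>0$ connect every $v(i)$ with $p_i>0$ to the fusion center. Take a spanning tree of that component, and a closed tour from $0$ that crosses each tree link twice. Order $J$ by the first visit to $v(i)$. Lay out intervals of lengths $p_i$ in this order, and cut the line at the multiples of $1/3$ to form blocks $b=1,\dots,n$. Let $\pi^b_i$ be the overlap of interval $i$ with block $b$.

Call $A\subset J$ *good* if its elements $i$ can be assigned to distinct blocks $b$ with $\pi_i^b>0$. We claim that $\Omega_0\cup A$ can then be routed within the stated bounds.

Each block has a stretch of the tour, from its first reading to its last. Extend the final stretch to the end of the tour. These stretches share no step. Send the packet of block $n$, if there is one, along its stretch to $0$. Spread the packet of any other block $b$ along its stretch, leaving the fraction $3\pi_i^b$ at $v(i)$. This uses each link at most twice. Each reading now has supply at most $3p_i$, which can flow to $0$ within capacities $3tc_e$. Integrality of single-sink flows proves the claim.

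*Step 5: choosing a good set.* It remains to find a good $A$ with $\operatorname{tr}\Sigma_{|\Omega_0\cup A}\le\operatorname{tr}R$.

A real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary part. We use the following fact [15, Section 5]: if a real stable polynomial $Q$ is positive on the nonnegative orthant, then each $\partial_l\log Q$ is nonincreasing and convex in each coordinate there.

The polynomial $Z(y)=\det(I+\Gamma^{1/2}\operatorname{diag}(y)\Gamma^{1/2})$ is stable. Indeed, taking the imaginary part of the quadratic form shows that a null vector $\zeta$ has $\Gamma^{1/2}\zeta=0$, and hence $\zeta=0$.

For $a\ge0$, write $\partial_a=\sum_ia_i\partial_i$. The operator $1+2\partial_a$ preserves stability. To see this, let all coordinates of $y$ have positive imaginary part. The zeros of $s\mapsto Q(y+sa)$ lie in the open lower half-plane, so $\partial_aQ(y)/Q(y)$ is zero or non-real.

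Put $d_i^b=\pi_i^b/R_{ii}$ on $J$, and zero elsewhere, so that $\sum_bd^b=d$. Define
$$Q_0=Z,\qquad Q_b=(1+2\partial_{d^b})Q_{b-1},\qquad y_b=\sum_{b'>b}d^{b'}.$$
Each $Q_b$ is stable, has nonnegative coefficients, and is positive at $0$. We prove by induction that
$$\partial_l\log Q_b(y_b)\le R_{ll}\qquad\text{for all }l.\tag{6}$$
Equality holds for $b=0$. For $b\ge1$ put
$$h(s)=Q_{b-1}(y_b+sd^b),\qquad\psi(s)=\partial_l\log Q_{b-1}(y_b+sd^b).$$
By Hurwitz's theorem, the two-variable restriction of $Q_{b-1}$ through $y_b$, along $d^b$ and the $l$-th coordinate, is stable. Thus $\psi$ is nonincreasing and convex for $s\ge0$, and $h(s)=h(0)\prod_k(1+\nu_ks)$ with $\nu_k\ge0$. By the induction hypothesis,
$$\sum_k\frac{\nu_k}{1+\nu_k}=\frac{h'(1)}{h(1)}\le\sum_id_i^bR_{ii}\le\frac13.$$
So every $\nu_k\le1/2$, and $h'(0)/h(0)=\sum_k\nu_k\le1/2$. Therefore
$$\partial_l\log Q_b(y_b)=\psi(0)+\frac{2\psi'(0)}{1+2h'(0)/h(0)}\le\psi(0)+\psi'(0)\le\psi(1)\le R_{ll},$$
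which proves (6).

Since $Z$ is multiaffine, $Q_n$ is a nonnegative combination of the $\partial^AZ$ with $A$ good. By (2), $\sum_l\partial_l\log Q_n(0)$ is a weighted average of $\operatorname{tr}\Sigma_{|\Omega_0\cup A}$ over good sets. By (6), this average is at most $\operatorname{tr}R$, so some good set is as required. Together with (4), this gives (1). ∎

### B. Proof of Theorem 2.1

Put $T=\mathbb ET_\omega$. By Jensen's inequality, $\|x-Tx\|^2\le\mathbb E\|x-T_\omega x\|^2$.

Fix $S\subset V\setminus\{0\}$. Let $P$ project onto the readings held in $S$, and put $X=TP$. For signals supported on those readings, the output is a linear function of the packets crossing $\partial S$. So the rank of $T_\omega P$ is at most their number $n_\omega$. Using $|\operatorname{tr}Y|\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F$ and the Cauchy–Schwarz inequality,
$$\|X\|_F^2=\mathbb E\operatorname{tr}(T_\omega PX^\top)\le(\mathbb En_\omega)^{1/2}\big(\mathbb E\|T_\omega PX^\top\|_F^2\big)^{1/2}\le\Big(\kappa\sum_{e\in\partial S}c_e\Big)^{1/2}\|X\|_F.$$
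Hence $T$ is $\kappa c$-routable, and Proposition 2.3 applies. ∎

### C. Proof of Proposition 2.4

We first bound what a mixture of analog and digital packets can reveal.

**Lemma C.1.** *Let $g\sim N(0,I)$. In each of a bounded number of steps, an observer uses its past packets to decide whether to stop, to receive $\langle a,g\rangle$ for a vector $a$ of its choice, or to receive one bit. The bit is an arbitrary function of $g$ and the past packets. If $n$ is the number of packets received, then*
$$\mathbb E\big\|\mathbb E[g\mid\text{packets}]\big\|^2\le3\,\mathbb En.$$

*Proof.* Let $m=\frac12\mathbb E[g\mid\text{packets}]$, extended to a Borel function on all packet sequences. Let $P$ project onto the span of the chosen vectors, let $k$ be its rank, and let $b$ be the number of bits. Put
$$X=\tfrac14\|Pg\|^2-\tfrac k2\ln2+\langle(I-P)m,g\rangle-\tfrac12\|(I-P)m\|^2.$$

First run the observer with the bits replaced by independent fair coins. It then sees only linear measurements of $g$. Each new direction reveals a fresh standard normal variable $\xi$, and $\mathbb E\exp(\xi^2/4)=\sqrt2$. Given everything seen, $(I-P)g$ is standard normal on the range of $I-P$. Thus $\mathbb E\exp X=1$ in this experiment.

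Given $g$, the coins reproduce the true run with probability $2^{-b}$. So in the true run $\mathbb E[2^{-b}\exp X]\le1$, and Jensen's inequality gives $\mathbb EX\le\ln2\cdot\mathbb Eb$. Since $\langle Pm,g\rangle-\|Pm\|^2\le\frac14\|Pg\|^2$, we obtain
$$\mathbb E\|m\|^2=\mathbb E\big[\langle m,g\rangle-\|m\|^2\big]\le\mathbb E\big[X+\tfrac k2\ln2\big]\le\ln2\cdot\mathbb En.$$
The lemma follows because $4\ln2<3$. ∎

In case (a), rescale so that $D=1$, and put $\varphi(x)=10^8\tau^2\|x\|_{\mathcal K}^2$ and $B=10^{14}\kappa$. In case (b), put $\varphi(x)=(1-3\delta)^{-2}x^\top Hx$ and $B=18\kappa\delta^{-3}$. Suppose that no $Bc$-routable $T$ has $\|x-Tx\|^2\le\varphi(x)$ for all $x$. We derive a contradiction.

*Step 1: duality.* The $Bc$-routable matrices form a compact set, so finitely many signals $x_l$ already exclude all of them. Let $\mathcal A$ be the set of pairs $(a,f)$ for which some $f$-routable $T$ has $\|x_l-Tx_l\|^2\le a_l$ for every $l$. This set is closed, convex and upward closed. Separation gives $\lambda\ge0$ and link lengths $\ell\ge0$ with
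$$\sum_l\lambda_l\varphi(x_l)+B\,\ell\cdot c<\inf_{(a,f)\in\mathcal A}(\lambda\cdot a+\ell\cdot f).\tag{7}$$
After a small increase, all lengths are positive. Put $\Sigma=\sum_l\lambda_lx_lx_l^\top$, and let $\Delta_v$ be the distance from $v$ to $0$.

*Step 2: grouping the nodes.* Let $U$ be uniform on $[0,1)$. For $v\ne0$, round $\Delta_v$ up to the nearest number $w_v$ of the form $\exp(U+k)$, $k\in\mathbb Z$. Put $w_0=0$. Then $\Delta_v\le w_v\le3\Delta_v$.

For a link $e=uv$ with $\Delta_u\le\Delta_v$, we have $\mathbb P(w_u\ne w_v)\le2\ell_e/\Delta_v$. Indeed, if $\Delta_u\ge\Delta_v/2$, the probability is at most $\ln(\Delta_v/\Delta_u)\le\ell_e/\Delta_u$. Otherwise the bound is at least 1. We can therefore fix $U$ so that
$$\Lambda:=\sum_{e=uv:\ w_u\ne w_v}c_e\max(w_u,w_v)\le6\,\ell\cdot c.$$

A *group* is a level set of $w$. The fusion center forms a group by itself. Index the other groups by $j$. Let $w_j$ be the weight of group $j$, and let $P_j$ project onto its readings. Put
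$$W=\sum_jw_jP_j,\qquad R=\Sigma-\Sigma(\Sigma+W)^{-1}\Sigma=W-W(\Sigma+W)^{-1}W,\qquad r=\operatorname{tr}R.$$
Then $0\preceq R\preceq\Sigma$ and $R\preceq W$.

Take $T=\Sigma(\Sigma+W)^{-1}$ and route along shortest paths. This bounds the right side of (7) by $\operatorname{tr}[(I-T)\Sigma(I-T)^\top+TWT^\top]=r$. Hence
$$r>\sum_l\lambda_l\varphi(x_l)+B\Lambda/6.\tag{8}$$

*Step 3: a random signal.* The numbers $\beta,\sigma>0$ are chosen below. Let $z\sim N(0,\beta^2R/r)$ and $g_j\sim N(0,I_N)$ be independent of each other and of $\omega$. Run the protocol on
$$x=z+\eta,\qquad\eta=\frac\sigma{\sqrt r}\sum_jw_j^{-1/2}P_jRg_j.$$
We have $\mathbb E\|z\|^2=\beta^2$. Since $R\preceq W$, we also have $\mathbb E\|\eta\|^2=\sigma^2\operatorname{tr}(RW^{-1}R)/r\le\sigma^2$.

Put $Y=\sum_jw_j^{1/2}g_j$. Then $\mathbb E[Yx^\top]=\sigma R/\sqrt r$ and $\mathbb E[zx^\top]=\beta^2R/r$. By joint normality,
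$$z-\frac{\beta^2}{\sigma\sqrt r}\,Y\quad\text{is centered and independent of }(x,\omega).\tag{9}$$

*Step 4: what the transcript reveals.* Charge each packet passing between two groups the weight of its sender. In case (a), abort the run just before the total charge would exceed $12\Lambda$. In case (b), do not abort. Let the transcript $\Pi$ consist of $\omega$ and all packets passed between groups, and let $n_j$ count those sent by group $j$.

The transcript always contains the public information. It therefore determines when its next packet is sent, by which group, and of which type. That packet is a function of the current transcript and the readings of the sending group. If it is analog, it is affine in those readings, with coefficients determined by the transcript. Both statements follow by induction over the steps inside the group.

Given $(z,\omega)$, the $g_j$ are independent. Each new packet is a function of at most one $g_j$ and of what has already been revealed, so revealing it preserves conditional independence. Thus the $g_j$ are independent given $(z,\Pi)$. With $m_j=\mathbb E[g_j\mid z,\Pi]$, it follows that
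$$\mathbb E\langle m_j,m_k\rangle=\mathbb E\langle g_j,g_k\rangle=0\qquad(j\ne k).$$

Now condition on $z$, $\omega$ and all $g_k$ with $k\ne j$. The rest of the network is then an observer of $g_j$ as in Lemma C.1. That lemma and Jensen's inequality give $\mathbb E\|m_j\|^2\le3\mathbb En_j$. Hence $\bar Y=\mathbb E[Y\mid z,\Pi]$ satisfies
$$\mathbb E\|\bar Y\|^2\le3\,\mathbb E\sum_jw_jn_j\le\begin{cases}36\Lambda&\text{in case (a),}\\3\Lambda&\text{in case (b).}\end{cases}\tag{10}$$

*Step 5: case (a).* Take $\beta=50$ and $\sigma=1/(200\sqrt\kappa)$. Let $F=\hat x/\|\hat x\|$, with $F=0$ if $\hat x=0$ or the run is aborted. Then $F$ is a function of $\Pi$, which is a function of $(x,\omega)$. By (9) and (10),
$$\mathbb E\langle F,z\rangle=\frac{\beta^2}{\sigma\sqrt r}\,\mathbb E\langle F,\bar Y\rangle\le3\cdot10^6\sqrt{\kappa\Lambda/r}.\tag{11}$$

We now show that the left side is at least 1. Since $R\preceq\Sigma$, convexity, the type inequality and (8) give
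$$\mathbb E\|z\|_{\mathcal K}^2\le\frac{\beta^2\tau^2}r\sum_l\lambda_l\|x_l\|_{\mathcal K}^2\le200^{-2}.$$
Also $\mathbb E\|\eta\|_{\mathcal K}^2\le\kappa\sigma^2=200^{-2}$, so $\mathbb E\|x\|_{\mathcal K}^2\le10^{-4}$. The number $\nu^2=\mathbb E\|x\|^2$ lies in $[2500,2501]$. By Markov's inequality, $x$ lies outside $\mathcal K_0=\{x\in\mathcal K:\|x\|^2\le10^8\}$ with probability at most $2\cdot10^{-4}$.

For each $x\in\mathcal K_0$, the mean charge of the full run is at most $\Lambda$. So with probability at least $2/3-1/12=7/12$, the run is not aborted and $\|x-\hat x\|\le1$. In that event $\langle F,x\rangle\ge\|x\|-2$. In every event $\langle F,x\rangle\ge-\|x\|$. Therefore
$$\mathbb E[\langle F,x\rangle\mid x]\ge\tfrac16\|x\|-2-\tfrac76\|x\|\,\mathbf 1_{x\notin\mathcal K_0}.$$
The Gaussian bound $\mathbb E\|x\|^4\le3\nu^4$ and Hölder's inequality give $\mathbb E\|x\|\ge\nu/\sqrt3$. Consequently
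$$\mathbb E\langle F,z\rangle\ge\nu\Big(\frac1{6\sqrt3}-\frac76\sqrt{2\cdot10^{-4}}\Big)-2-\sigma\ge1.$$
Now (11) gives $r\le9\cdot10^{12}\kappa\Lambda$, contradicting (8).

*Step 6: case (b).* Take $\beta^2=r$ and $\sigma^2=\delta^2r/\kappa$. The vector in (9) is then $z-\sqrt\kappa\,Y/\delta$. It is orthogonal to $\hat x$ in mean, and $\mathbb E\langle z,\bar Y\rangle=\mathbb E\langle z,Y\rangle=0$. Since $z-\hat x$ is a function of $(z,\Pi)$, (10) gives
$$r=\mathbb E\big\langle z-\hat x,\ z-\sqrt\kappa\,\bar Y/\delta\big\rangle\le\big(\mathbb E\|z-\hat x\|^2\big)^{1/2}\big(r+3\kappa\Lambda/\delta^2\big)^{1/2}.$$
By (8), the second factor is at most $\sqrt{(1+\delta)r}$. By the error guarantee, the first is at most
$$\big(\operatorname{tr}(HR)+\kappa\sigma^2\big)^{1/2}+\sigma\le\sqrt{\operatorname{tr}(H\Sigma)}+2\delta\sqrt r.$$
Hence $(1-3\delta)\sqrt r\le\sqrt{\operatorname{tr}(H\Sigma)}$. This says $r\le\sum_l\lambda_l\varphi(x_l)$, which again contradicts (8). ∎

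### D. Proof of Proposition 3.2

We replace the separation argument of Appendix A by matrix multiplicative weights [19]. Use the notation of that appendix with $t=4$. For $k=1,\dots,n$, where $n=\lceil N\ln N\rceil+1$, do the following.

(1) Put $Y_k=\exp\big(\frac1{8N}\sum_{k'<k}M_{k'}\big)$ and $\Sigma=H^{-1/2}(Y_k/\operatorname{tr}Y_k+I/N)H^{-1/2}$.

(2) Start from $d_i=p_i/\Sigma_{ii}$ on $J$. While some $i\in J$ has $d_iR_{ii}<p_i/2$, double that $d_i$.

(3) Draw $\Omega_k$ from the determinantal distribution of Step 3 of Appendix A, repeating until $\operatorname{tr}\Sigma_{|\Omega_k}\le8$. Each draw takes polynomial time [20].

(4) Let $G_k$ be the conditional mean decoder, and put $M_k=H^{-1/2}(I-G_k)^\top(I-G_k)H^{-1/2}$.

Output $(\Omega_k,G_k)$ for a uniformly random $k$.

Doubling only decreases $R$, so $d_iR_{ii}\le p_i$ holds throughout. Since $R_{ii}\ge1/(\|\Sigma^{-1}\|+d_i)$, coordinate $i$ is doubled at most $1+\log_2(\operatorname{cond}(\Sigma)/p_i)$ times. Moreover, $\operatorname{cond}(\Sigma)\le(N+1)\operatorname{cond}(H)$.

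When the doubling ends, inequality (3) gives $\operatorname{tr}R\le2\operatorname{tr}(\Sigma H)=4$. By (5), each draw is accepted with probability at least $1/2$. Hence $\mathbb P(i\in\Omega_k)\le2p_i\le8\|T_i\|^2$.

Acceptance gives $M_k\preceq8NI$ and $\operatorname{tr}(Y_kM_k)\le8\operatorname{tr}Y_k$. By the Golden–Thompson inequality,
$$\operatorname{tr}Y_{k+1}\le\operatorname{tr}\big[Y_k(I+M_k/(4N))\big]\le(1+2/N)\operatorname{tr}Y_k.$$
Therefore $\|\frac1n\sum_kM_k\|\le8N\ln N/n+16\le24$, which is the stated error bound. ∎
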